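# Sample-Optimal Learning of Neural Networks Requires Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth networks of width $d$ within Frobenius distance $R$ of their initialization have multicovers of log-size $\tilde O(dR^2)$, which can be far below their $d^2$ parameters. The elements of these multicovers are not networks. We show that for vector outputs and convex Lipschitz losses, this improperness is statistically necessary. Unrestricted learners need $\tilde\Theta(dR^2)$ examples, whereas the best learner that returns a network from the class needs $\tilde\Theta(\min(d^{3/2}R^2,d^2))$ in the worst case. For $R\gg d^{1/4}$, no other architecture helps unless it is larger: every learner whose output has $o(d^{5/3}R^{4/3})$ bits needs $\tilde\Omega(d^2)$ examples. On our hard domain, this size threshold is sharp up to a logarithmic factor.

## 1 Introduction

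Norm-based bounds are the main route to sample complexity that is sublinear in the number of parameters. Consider the class $\mathcal N$ of networks of constant depth and width $d$, with a smooth activation. The weight matrices have spectral norm $O(1)$ and lie within Frobenius distance $R$ of fixed reference matrices. Daniely & Granot (2019) proved that $\tilde O(dR^2)$ examples suffice to learn $\mathcal N$ when the loss is Lipschitz in $\ell^\infty$. The paper *A Multicover Approach to Neural Networks Sample Complexity* (henceforth MC) recast their argument in terms of multicovers, which are covers in many metrics at once. It asked whether multicovers can be *proper*, that is, contained in the class.

We study the statistical question behind this one. Is anything lost by insisting that the learner return a network like the one it is learning?

For $\ell^\infty$-Lipschitz losses nothing is lost, since empirical risk minimization (ERM) is nearly optimal. We consider convex losses that are Lipschitz in the Euclidean norm of the $d$ outputs. To our knowledge, the best earlier bound in this setting was $\tilde O(d^2)$, by parameter counting. As a benchmark, we show that a learner which mixes the elements of a multicover needs only $\tilde O(dR^2)$ examples. Our two main results show that this rate cannot be reached without leaving the class.

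* **Proper learning has its own exponent.** At every constant depth there is a proper learner that uses $\tilde O(\min(d^{3/2}R^2,d^2))$ examples. Already at depth two, no proper learner does better (Theorems 3.4 and 3.5).
* **Beating parameter counting requires a larger model.** Let $R\gg d^{1/4}$. At depth three, every learner whose output has $o(d^{5/3}R^{4/3})$ bits needs $\tilde\Omega(d^2)$ examples, whatever its architecture and training algorithm. On the same inputs, a two-layer network with $d^{5/3}R^{4/3}$ weights can be learned from $\tilde O(dR^2)$ examples (Theorem 3.6).

For instance, take $R=d^{3/8}$. The target has $O(d^2)$ weights and zero loss. A model with $d^{2.16}$ weights of polynomial magnitude needs $\tilde\Omega(d^2)$ examples, and a model with $d^{2.17}$ weights needs only $\tilde O(d^{1.75})$. Thus overparameterization can be necessary for generalization, even when a small network fits the distribution perfectly and computation is free.

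The lower bounds are worst-case statements. They use reference matrices of our choice, and losses that measure the distance to a polytope with exponentially many vertices. Our learners are not computationally efficient. Proofs not given in the main text are in Appendix A.

### 1.1 PROPER MULTICOVERS AND CURVATURE

The unit ball of $\mathbb R^d$ has a $\frac12$-multicover of size $\mathrm{poly}(d)$ (MC, Lemma 2.5). Its proper multicovers are much larger.

**Claim 1.** *A $\frac12$-multicover of the unit ball that is contained in the ball has at least $e^{d/8}$ points.*

*Proof.* For a unit vector $x$, the seminorm $|\langle x,\cdot\rangle|$ forces the multicover to contain a point $\check x$ with $\langle x,\check x\rangle\ge\frac12$. A point of the ball serves at most an $e^{-d/8}$ fraction of the sphere. $\square$

This does not make proper learning hard. The ball is convex, and stochastic gradient descent learns it properly. Hardness must come from the curvature of the class.

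The following heuristic locates that curvature. Suppose that a column of the first layer produces preactivations $\pm\gamma$. It uses $\gamma^2$ of the budget $R^2$, and its second-order effect on the output has norm about $\sqrt d\gamma^2$. The loss notices this effect once $\gamma^2\approx d^{-1/2}$. There is therefore room for $\sqrt dR^2$ visibly curved columns, each hiding $\Omega(d)$ bits. An improper learner can average over the hidden bits, while a proper learner has to find them.

## 2 MULTICOVER AND LEARNING

### 2.1 NOTATION

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $B_r^d$ for the Euclidean ball of radius $r$, $e_i$ for the standard basis, and $\mathbf 1$ for the all-ones vector. The symbols $\lesssim$ and $\asymp$ hide constants, and $\tilde O$ hides polylogarithmic factors. In lower bounds $d$ is large, and $o(1)$ refers to $d\to\infty$.

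### 2.2 BASIC DEFINITIONS

A *predictor* is a map $h:B^d_{\sqrt d}\to\mathbb R^d$. An *example* is a pair $(x,\ell)$, where $\ell:\mathbb R^d\to[0,\infty)$ is convex and $1$-Lipschitz in the Euclidean norm. One should think of $\ell$ as the loss with the label plugged in. Let $\bar\ell=\min(1,\ell)$. For a distribution $\mathcal D$ on examples, put
$$L_{\mathcal D}(h)=\mathbb E\,\ell(h(x)),\qquad \bar L_{\mathcal D}(h)=\mathbb E\,\bar\ell(h(x)).$$
To avoid measurability issues, distributions have countable support.

A possibly randomized learner *$\epsilon$-learns* a class $\mathcal H$ from $m$ examples if, for every $\mathcal D$, its output $\hat h$ on $m$ independent examples satisfies
$$\mathbb E\,\bar L_{\mathcal D}(\hat h)\le\inf_{h\in\mathcal H}L_{\mathcal D}(h)+\epsilon .$$
When $\epsilon$ is omitted it equals $\frac14$. All our lower bounds use *realizable* distributions, for which $L_{\mathcal D}(h)=0$ for some $h\in\mathcal H$. They are thus ordinary realizable lower bounds for the bounded Lipschitz loss $\bar\ell$.

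A learner is *proper* if $\hat h\in\mathcal H$. It is an *ERM* if $\hat h$ minimizes the empirical average of $\bar\ell$ over $\mathcal H$. It has *size* $P$ if its outputs lie in a set of at most $2^P$ predictors fixed in advance. A constant-depth network with Lipschitz activations and $P\le\mathrm{poly}(d)$ weights of magnitude $\mathrm{poly}(d)$ can be rounded to $O(P\log d)$ bits, changing its loss by at most $0.01$. Lower bounds on size therefore apply to such networks.

A random sequence $Z=(Z^1,\ldots,Z^m)$ of vectors in $\mathbb R^d$ is an *$\epsilon$-estimator* of $y=(y^1,\ldots,y^m)$ if $\mathbb E\langle u,Z^i-y^i\rangle^2\le\epsilon^2$ for all $i$ and all unit $u$. A finite set is an *$\epsilon$-multicover* of $\mathcal Y$ if it supports an $\epsilon$-estimator of each $y\in\mathcal Y$. By Lemma 3.1 of MC, this is the same as being an $\epsilon$-cover in every seminorm $(\sum_i\langle z^i,Q_iz^i\rangle)^{1/2}$ with $Q_i\succeq0$ and $\sum_i\mathrm{Tr}\,Q_i\le1$. We let $M(\mathcal H,m,\epsilon)$ be the least size of an $\epsilon$-multicover of $\{(h(x_1),\ldots,h(x_m)):h\in\mathcal H\}$, maximized over $x_1,\ldots,x_m$.

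### 2.3 SOME PRELIMINARY LEMMAS

**Lemma 2.1** (Vershynin, 2018, Theorem 4.4.5). *There is a constant $C_1\ge1$ such that a uniform sign matrix with at most $n$ rows and at most $n$ columns has norm at most $C_1\sqrt n$ with probability at least $1-e^{-n}$.*

**Lemma 2.2** (relative VC bound; Boucheron et al., 2005, Theorem 5.1). *Draw $N\ge2$ independent points from a distribution on a space of dimension at most $d$. With probability at least $1-e^{-d}$, every open halfspace of probability at most $2/N$ contains $O(d\log N)$ of them.*

**Lemma 2.3.** *Let $v,v'$ be independent uniform sign vectors, let $T\neq0$ be a matrix, and let $s>0$. Then*
$$\Pr\left(v^\top Tv'\ge2\sqrt s\|T\|_F+2s\|T\|\right)\le e^{-s}.$$

### 2.4 LEARNING FROM A MULTICOVER

The next lemma supplies the benchmark against which we measure restricted learners.

**Lemma 2.4.** *Let $\mathcal H$ take values in $B^d_B$, and let $m\ge2$ and $n\ge1$. Suppose that $\ln M(\mathcal H,m,\epsilon)\le n/\epsilon^2$ whenever $\frac1{2\sqrt m}\le\epsilon\le1$. Then some learner $O(\sqrt{n/m}\log^2m)$-learns $\mathcal H$ from $m$ examples. Its predictions have norm $O(B\sqrt d\,m)$.*

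The learner runs multiplicative weights on estimators built from the multicovers. It splits its weight vector whenever the weighted mean is sensitive to outliers.

### 2.5 EXPOSED PREDICTIONS

Both main lower bounds follow from one lemma. A *planted family* consists of the following data.

* There are $p\le d^2$ *groups*, which are lists of inputs of a common length, at most three. Different list entries count as different inputs even if they are equal as vectors.
* Each group $b$ has a finitely supported distribution $\mu_b$ of *secrets*.
* Each tuple of secrets $\theta=(\theta_1,\ldots,\theta_p)$ defines a predictor $h_\theta$.
* Each input $x$ in group $b$ has a matrix $A_x$, with at most $d$ rows and $\|A_x\|\le1$, such that $A_xh_\theta(x)=y_x(\theta_b)$ depends on $\theta$ only through $\theta_b$.

**Definition 2.5.** *A predictor $g$ is $H$-exposed at an input $x$ of group $b$ if some unit vector $u$ satisfies*
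$$\Pr_{\theta_b\sim\mu_b}\big(\langle u,\,y_x(\theta_b)-A_xg(x)\rangle>-1\big)\le e^{-H}.$$

**Lemma 2.6.** *Let $\sqrt d\le H\le d$. Suppose that $h_\theta\in\mathcal H$ with probability $1-o(1)$ over $\theta\sim\prod_b\mu_b$. Consider a learner that uses $m\le\frac{pH}{12\ln d}-1$ examples, and whose every output is $H$-exposed on at least a $\phi$ fraction of the inputs. Then there are a distribution $\mathcal D$, with inputs in the groups, and a predictor $h_\theta\in\mathcal H$ such that*
$$L_{\mathcal D}(h_\theta)=0\quad\text{and}\quad\mathbb E\,\bar L_{\mathcal D}(\hat h)\ge\phi-o(1).$$

*Proof.* Let $N=\lceil e^H\rceil$ and $q=d^{-3}$. For each group draw a *code* of independent secrets $\theta_b^1,\ldots,\theta_b^N\sim\mu_b$. For $x$ in group $b$ and $V\subset[N]$, define
$$\ell_{x,V}(y)=\mathrm{dist}\big(A_xy,\ \mathrm{conv}\{y_x(\theta_b^i):i\in V\}\big),$$
with $\ell_{x,\emptyset}\equiv1$. These losses are convex and $1$-Lipschitz.

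The distribution $\mathcal D_0$ picks a uniform input $x$, puts each index in $V$ independently with probability $q$, and returns $(x,\ell_{x,V})$. For $\iota\in[N]^p$, the distribution $\mathcal D_\iota$ does the same but also adds $\iota_b$ to $V$. Under $\mathcal D_\iota$, the predictor $h_\theta$ with $\theta_b=\theta_b^{\iota_b}$ has zero loss. We draw $\iota$ uniformly, so that $\theta\sim\prod_b\mu_b$.

We first show that, given the codes, $m+1$ examples from $\mathcal D_\iota$ are indistinguishable from $m+1$ examples from $\mathcal D_0$. By the Chernoff bound, with probability $1-o(1)$ every group $b$ is sampled $m_b\le H/(6\ln d)$ times. Fix such a sequence of inputs. Different groups are then independent. Within group $b$, the sets $V_1,\ldots,V_{m_b}$ have likelihood ratio
$$\frac1N\sum_{i=1}^Nq^{-m_b}\,1[i\in V_1\cap\cdots\cap V_{m_b}].$$
Under $\mathcal D_0$ this is an average of $N$ independent variables, each with mean $1$ and variance at most $q^{-m_b}\le e^{H/2}$. Hence the total variation distance is at most $e^{-H/4}$ per group, and $o(1)$ overall.

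The expected truncated loss of the learner is the mean of a $[0,1]$-valued function of $m+1$ examples, the last being the test example. Up to $o(1)$, we may therefore compute it under $\mathcal D_0$.

By Lemma 2.2 and a union bound over inputs, with probability $1-o(1)$ the codes have the following property. For every $x$, each open halfspace that contains $y_x(\theta_b)$ with probability at most $e^{-H}$ contains $y_x(\theta_b^i)$ for only $O(d^2)$ indices $i$.

Suppose that $\hat h$ is exposed at the test input, and take the halfspace from Definition 2.5. Under $\mathcal D_0$ the test set $V$ is independent of $\hat h$, so it avoids these $O(d^2)$ indices with probability $1-O(1/d)$. In that case $\ell_{x,V}(\hat h(x))\ge1$.

The learner's expected truncated loss, averaged over the codes and $\iota$, is thus at least $\phi-o(1)$. Discarding the event $h_\theta\notin\mathcal H$ costs another $o(1)$, and some remaining choice of codes and $\iota$ proves the lemma. $\square$

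## 3 PROPER AND OVERPARAMETERIZED LEARNING OF NEURAL NETWORKS

### 3.1 THE CLASS AND TWO BENCHMARKS

Let $\rho$ be *strongly bounded*, meaning that $\|\rho^{(j)}\|_\infty\le j!\,C^j$ for some $C$ and all $j\ge1$. For $d\times d$ matrices $W=(W_1,\ldots,W_t)$, write $h_W=W_t\circ\rho\circ\cdots\circ\rho\circ W_1$. Given reference matrices $W^0$, define
$$\mathcal W=\{W:\ \|W_l-W_l^0\|\le r,\ \|W_l-W_l^0\|_F\le R\text{ for all }l\},\qquad\mathcal N=\{h_W:W\in\mathcal W\}.$$
We assume $1\le R\le\sqrt d$. Hidden constants may depend on $t$, $r$, $\rho$ and $\max_l\|W_l^0\|$.

The lower bounds use $r=\frac14$ and the softplus activation, which is strongly bounded (Daniely & Granot, 2019). We write it as
$$\rho(z)=\ln(1+e^z)=\ln2+\tfrac z2+f(z),\qquad f(z)=\ln\cosh(z/2).$$
The function $f$ is even and satisfies $0\le f(z)\le z^2/8$. Also, $f(z)\ge z^2/10$ for $|z|\le1$, and $\frac1{10}\le f''(z)\le\frac14$ for $|z|\le2$. We denote by $\mathcal N_2$ the depth-two softplus class with $W_1^0=0$, $W_2^0=I$ and $d$ even.

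**Fact 3.1** (Daniely & Granot, 2019; MC, Lemma 3.13). *For $0<\epsilon\le1$,*
$$\ln M(\mathcal N,m,\epsilon)\le\frac{dR^2}{\epsilon^2}\,\mathrm{polylog}(dm/\epsilon).$$

**Corollary 3.2.**

1. *Some learner $\epsilon$-learns $\mathcal N$ from $\tilde O(dR^2/\epsilon^2)$ examples.*
2. *Every ERM $\epsilon$-learns $\mathcal N$ from $\tilde O(d^2/\epsilon^2)$ examples. So does some proper learner of size $O(d^2\log(d/\epsilon))$.*
3. *Every learner for $\mathcal N_2$ needs $\Omega(dR^2)$ examples.*

### 3.2 SAMPLE COMPLEXITY OF PROPER LEARNING

#### 3.2.1 THE UPPER BOUND

Fix $W\in\mathcal W$ and an input $x$. Let $a_0=x$, $z_l=W_la_{l-1}$ and $a_l=\rho(z_l)$, so that $\|a_l\|\lesssim\sqrt d$. Let $J_l$ be the derivative of $z_l$ with respect to $W$. For a tuple of matrices $\Delta$,
$$J_1\Delta=\Delta_1x,\qquad J_{l+1}\Delta=W_{l+1}\,\mathrm{diag}(\rho'(z_l))\,J_l\Delta+\Delta_{l+1}a_l.$$
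Hence $\|J_l\Delta\|\le G\|\Delta\|_F$ for some $G\asymp\sqrt d$ with $G\ge2$, where $\|\Delta\|_F^2=\sum_l\|\Delta_l\|_F^2$.

**Lemma 3.3.** *Let $W,W+\Delta\in\mathcal W$ and $\gamma\le1$. If $\|\Delta_l\|\le\gamma$ and $\|J_l\Delta\|_\infty\le\gamma$ for all $l$, then*
$$\|h_{W+\Delta}(x)-h_W(x)-J_t\Delta\|\le C_2\sqrt d\,\gamma^2$$
*for a constant $C_2\ge1$.*

*Proof.* Mark the quantities of $W+\Delta$ with a star, and let $E_l=z_l^*-z_l-J_l\Delta$. Then $E_1=0$. Since $\rho'$ and $\rho''$ are bounded, we have $\|a_l^*-a_l\|\lesssim\sqrt d\gamma+\|E_l\|$ and
$$a_l^*-a_l=\mathrm{diag}(\rho'(z_l))J_l\Delta+E_l',\qquad\|E_l'\|\lesssim\sqrt d\gamma^2+\|E_l\|.$$
Now $E_{l+1}=W_{l+1}E_l'+\Delta_{l+1}(a_l^*-a_l)$. Therefore $\|E_{l+1}\|\lesssim\sqrt d\gamma^2+\|E_l\|$, and the lemma follows by induction. $\square$

**Theorem 3.4.** *For $0<\epsilon\le1$, some proper learner $\epsilon$-learns $\mathcal N$ from $\tilde O(\min(d^{3/2}R^2/\epsilon^3,\ d^2/\epsilon^2))$ examples.*

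*Proof.* By Corollary 3.2, it suffices to prove the first bound for $\epsilon\ge d^{-1/2}$. We obtain error $4\epsilon$, and the theorem follows by rescaling. Let $\gamma^2=\epsilon/(C_2\sqrt d)$, so that $\gamma\le\epsilon$.

A *move* at an example $(x,\ell)$ replaces $W$ by the Euclidean projection of $W+sV$ onto the convex set $\mathcal W$. There are three types, all with $\|V\|_F\le1$.

1. $V$ equals $uv^\top$ in one layer and zero elsewhere, and $s=\gamma/2$. Here $u,v$ belong to a fixed $\frac14$-net of the sphere, of size at most $9^d$.
2. $V=\pm J_l^\top e_j/G$ for some $l$ and $j$, and $s=\gamma/G$.
3. $V=-J_t^\top g/G$ and $s=\epsilon/G$, where $g$ is a fixed choice of subgradient of $\ell$ at $h_W(x)$.

Fix $W^*\in\mathcal W$ and write $\Delta=W^*-W$. Call a move *good* if $\langle V,\Delta\rangle\ge s$. A good move decreases $\|\Delta\|_F^2$ by at least $s^2$. Call an example a *mistake* if $\ell(h_W(x))>\ell(h_{W^*}(x))+2\epsilon$.

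Every mistake admits a good move. If some $\|\Delta_l\|>\gamma$, there is one of type 1. If some $\|J_l\Delta\|_\infty>\gamma$, there is one of type 2. Otherwise, Lemma 3.3 and convexity give
$$\langle g,J_t\Delta\rangle\le\langle g,h_{W^*}(x)-h_W(x)\rangle+\epsilon\le-\epsilon,$$
so the move of type 3 is good.

Consider the process that starts at $W^0$, reads $T$ examples, and makes one good move at each mistake. Initially $\|\Delta\|_F^2\le tR^2$. Hence the process makes at most
$$K=tR^2G^2/\gamma^2\lesssim d^{3/2}R^2/\epsilon$$
moves, of which at most $K_1=4tR^2/\gamma^2\lesssim K/d$ have type 1. Take $T=\lceil K/\epsilon\rceil$. The iterate $W^{(i)}$ held before example $i$ is independent of that example, so
$$\mathbb E\,\frac1T\sum_{i=1}^T\bar L_{\mathcal D}(h_{W^{(i)}})\le L_{\mathcal D}(h_{W^*})+2\epsilon+\frac KT.$$

The learner does not know $W^*$. It forms the set $\mathcal C$ of all networks reachable from $W^0$ by at most $K$ moves at the $T$ examples, at most $K_1$ of them of type 1. This set contains every iterate, and
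$$\ln|\mathcal C|\lesssim K\ln(dT)+K_1d\lesssim K\ln(dT).$$
Thus $\mathbb E\min_{h\in\mathcal C}\bar L_{\mathcal D}(h)\le L_{\mathcal D}(h_{W^*})+3\epsilon$. The learner returns the empirically best member of $\mathcal C$ on $O(K\ln(dT)/\epsilon^2)$ fresh examples. By Hoeffding's inequality, this adds at most $\epsilon$ to the expected loss. $\square$

#### 3.2.2 THE LOWER BOUND

**Theorem 3.5.** *Every proper learner for $\mathcal N_2$ needs $\Omega(\min(d^{3/2}R^2,d^2)/\log d)$ examples. Some ERM needs $\Omega(d^2/\log d)$ examples even when $R=1$.*

*Proof.* Let
$$\gamma^2=200/\sqrt d,\qquad p=\min(d,\lfloor R^2/\gamma^2\rfloor),\qquad H=d/100.$$
Group $b$ consists of $\sqrt d\,e_b$, $-\sqrt d\,e_b$ and $0$, and every $A_x$ is the identity. The secret $\theta_b$ is uniform in $\{\pm1\}^{d/2}$.

The network $h_\theta$ has $W_2=I$. For $b\le p$, column $b$ of $W_1$ is $\gamma(\theta_b,-\theta_b)/\sqrt d$, and the other columns vanish. Then $\|W_1\|_F\le R$. By Lemma 2.1, $\|W_1\|\lesssim\gamma$ with probability $1-o(1)$, in which case $h_\theta\in\mathcal N_2$. With $c=\ln2+f(\gamma)$,
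$$h_\theta(\pm\sqrt d\,e_b)=c\mathbf 1\pm\tfrac\gamma2(\theta_b,-\theta_b),\qquad h_\theta(0)=\ln2\cdot\mathbf 1.$$

We claim that each $h_W\in\mathcal N_2$ is $H$-exposed at some input of every group. Lemma 2.6 with $\phi=\frac13$ then gives the first assertion.

Suppose that $h_W$ is exposed nowhere in group $b$, and let $y_+,y_-,y_0$ be its three outputs there. Let $\Pi$ be the orthogonal projection onto $\{(v,v):v\in\mathbb R^{d/2}\}$. We have
$$\|y_0-\ln2\cdot\mathbf 1\|<1,\qquad\|\Pi y_\pm-c\mathbf 1\|<1,\qquad\|y_\pm-c\mathbf 1\|<1+\gamma\sqrt H.\tag{1}$$
Indeed, if one of these fails, normalize the vector inside the norm to obtain $u$. The probability in Definition 2.5 is then zero in the first two cases, and at most $e^{-H}$ in the third, by Hoeffding's inequality.

Let $w=\sqrt d\,W_1e_b$ and $F=f(w)$, applied coordinatewise. Then
$$y_+-y_-=W_2w,\qquad y_++y_--2y_0=2W_2F.$$
Since $\|W_2-I\|\le\frac14$, the first identity and (1) give
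$$\|w\|\le\tfrac83\left(1+\gamma\sqrt d/10\right).\tag{2}$$

Put $e=\mathbf 1/\sqrt d$ and $\Lambda=\sqrt d\,f(\gamma)\ge20$. The second identity and (1) give $\|\Pi W_2F-\Lambda e\|<2$. The coordinates of $F$ are nonnegative, so $\|\Pi F\|\ge\|F\|/\sqrt2$. Hence $(\frac1{\sqrt2}-\frac14)\|F\|\le\Lambda+2$, and so $\|F\|\le2.2(\Lambda+2)$. It follows that
$$\frac{\|w\|^2}{8\sqrt d}\ge\langle e,F\rangle\ge\langle e,W_2F\rangle-\frac{\|F\|}4\ge\Lambda-2-0.55(\Lambda+2)\ge\frac\Lambda4.$$
Thus $\|w\|\ge\gamma\sqrt{d/5}$. This contradicts (2) for large $d$, and proves the claim.

For the second assertion, take $\gamma=4/\sqrt d$ and $p=\lfloor d/16\rfloor$ instead. Every $h_\theta$ now violates the third inequality of (1), so it is exposed at two thirds of the inputs. Choose an ERM that returns a zero-loss $h_\theta\in\mathcal N_2$ whenever one exists. Apply Lemma 2.6 to the learner that agrees with this ERM on such samples and returns an arbitrary $h_\theta$ otherwise. The two coincide on the distribution that the lemma provides. $\square$

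### 3.3 SAMPLE COMPLEXITY OF SMALL MODELS

The last proof relies on the form of the learner's network. We now restrict only the number of bits in its output.

**Theorem 3.6.** *There are universal constants $c,C>0$ with the following property. Let $d$ be large, let $Cd^{1/4}\le R\le\sqrt d$, and put $P^*=d^{5/3}R^{4/3}$. There are a depth-three softplus class $\mathcal N_3$, with $r=\frac14$ and $\|W_l^0\|\le2$, and a finite set of inputs $X$, such that:*

1. *For every learner of size at most $cP^*$ that uses at most $cd^2/\log d$ examples, some realizable distribution with inputs in $X$ has $\mathbb E\,\bar L_{\mathcal D}(\hat h)\ge\frac12-o(1)$.*
2. *Over distributions with inputs in $X$, some learner learns $\mathcal N_3$ from $\tilde O(dR^2)$ examples. It returns a two-layer softplus network with at most $P^*$ weights of $O(\log d)$ bits each.*

The target network will store about $kd$ secrets, each of about $d/k$ bits. On a given input, it selects one secret and expands it quadratically to about $d$ coordinates. We choose the distribution of the secret so that an unexposed prediction takes $\Omega(d)$ bits to specify, which is $k$ times more than the secret itself.

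#### 3.3.1 THE TARGET NETWORKS

Set $\delta=1/(144C_1)$. Let $k$ be the largest power of two not exceeding $c_1(R^4/d)^{1/3}$, where $c_1\le1$ is a small constant. By choosing $C$ large, we may assume that $k$ exceeds any given constant. Put $n=k\lfloor d/(8k^2)\rfloor$, so that $d/16\le nk\le d/8$.

Let $\mathbb M$ be the space of $n\times n$ block-diagonal matrices with $k\times k$ blocks. It has dimension $nk$. For $v,v'\in\{\pm1\}^n$, let $Y(v,v')\in\mathbb M$ be the block-diagonal part of $vv'^\top$. Thus $\langle T,Y(v,v')\rangle=v^\top Tv'$ for $T\in\mathbb M$.

The set $X$ consists of the inputs
$$x_{b,\kappa}=\sqrt{d/2}\,(e_b+e_{\lfloor d/2\rfloor+\kappa}),\qquad b\le\lfloor d/2\rfloor,\quad\kappa\le k.$$
Each input is its own group, with a secret $\theta_x=(v,v')\in\{\pm1\}^{2n}$.

**Lemma 3.7.** *There are reference matrices of norm at most $2$, networks $h_\theta$, matrices $A_x$ of norm $1$, and a number $\beta\ge4/(\delta\sqrt n)$, such that $A_xh_\theta(x)=\beta Y(\theta_x)$ for all $x\in X$. For uniform $\theta$, we have $h_\theta\in\mathcal N_3$ with probability at least $1-e^{-d}$.*

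*Proof.* A *gadget* with arguments $(z,z')$ consists of four neurons with preactivations $sz+s'z'$, where $s,s'\in\{\pm1\}$. Its readout is
$$\psi(z,z')=\tfrac12\sum_{s,s'}ss'\rho(sz+s'z')=f(z+z')-f(z-z').$$
The linear map from arguments to preactivations has norm $2$, and the linear readout has norm $1$. The function $\psi$ is odd in each argument. The bounds on $f''$ give $zz'/5\le\psi(z,z')\le zz'/2$ on $[0,1]^2$.

Index $[n]$ by pairs $(j,a)\in[n/k]\times[k]$, and write $(v^{b,\kappa},v'^{b,\kappa})$ for the secret of $x_{b,\kappa}$. Let $\alpha=R/(12C_1\sqrt d)$.

The first layer has two gadgets for each $\kappa'\in[k]$ and each $(j,a)$, which uses $8nk\le d$ neurons. On input $x_{b,\kappa}$ their readouts are
$$g(\kappa',j,a)=\psi\big(\alpha v^{b,\kappa'}(j,a),\,1[\kappa'=\kappa]\big),\qquad g'(\kappa',j,a)=\psi\big(\alpha v'^{b,\kappa'}(j,a),\,1[\kappa'=\kappa]\big).$$
These vanish unless $\kappa'=\kappa$.

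The second arguments are supplied by $W_1^0$. It has $k$ disjointly supported nonzero columns, each of norm $\sqrt{16n/d}\le2$. The first arguments are supplied by column $b$ of $W_1-W_1^0$. This matrix has at most $d^2/2$ nonzero entries, equal to $\pm\alpha\sqrt{2/d}$, so its Frobenius norm is at most $R$. Its spectral norm is $2\alpha\sqrt{2/d}$ times that of the $2nk\times\lfloor d/2\rfloor$ matrix of secrets. For uniform $\theta$, Lemma 2.1 bounds this by $\frac14$ with probability at least $1-e^{-d}$.

Let $U$ be a $k\times k$ Hadamard matrix, and let $\eta=\psi(\alpha,1)/\sqrt k$. The second layer has one gadget for each $(j,a,a')$. Its two arguments are
$$\frac1{\sqrt k}\sum_{\kappa'}U_{a'\kappa'}\,g(\kappa',j,a)=\eta\,U_{a'\kappa}\,v^{b,\kappa}(j,a),$$
$$\frac1{\sqrt k}\sum_{\kappa'}U_{a\kappa'}\,g'(\kappa',j,a')=\eta\,U_{a\kappa}\,v'^{b,\kappa}(j,a').$$
The map from $(g,g')$ to these arguments is orthogonal. So the second weight matrix has norm at most $2$. It does not depend on $\theta$, and we take it as $W_2^0$. Finally, $W_3=W_3^0=I$.

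Let $A_x$ read out gadget $(j,a,a')$ and multiply the result by $U_{a\kappa}U_{a'\kappa}$. Then $A_xh_\theta(x)=\beta Y(\theta_x)$, where $\beta=\psi(\eta,\eta)\ge\alpha^2/(125k)$. Hence $\beta\sqrt n\gtrsim R^2/(\sqrt d\,k^{3/2})\ge c_1^{-3/2}$, and $\beta\sqrt n\ge4/\delta$ for small $c_1$. $\square$

#### 3.3.2 UNEXPOSED PREDICTIONS ARE INCOMPRESSIBLE

Let $S\in\mathbb M$ have independent blocks. Each block is a uniform sign matrix, conditioned to have norm at most $C_1\sqrt k$. Let $\mu_S$ be the uniform distribution on
$$\Theta_S=\{(v,v')\in\{\pm1\}^{2n}:\ v^\top Sv'\ge\delta n\sqrt k\},$$
and set $H=\delta^2n$. Since $d^{2/3}\lesssim n\le d$, we have $\sqrt d\le H\le d$ for large $d$.

**Lemma 3.8.** *For every such $S$, the set $\Theta_S$ has uniform measure at least $e^{-17\delta^2n}$.*

*Proof.* Draw $v$ uniformly. Let $v'$ be the coordinatewise product of $\mathrm{sign}(S^\top v)$ with independent signs of mean $4\delta$, where $\mathrm{sign}(0)=1$. By Khintchine's inequality,
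$$\mathbb E\,v^\top Sv'=4\delta\,\mathbb E\|S^\top v\|_1\ge4\delta n\sqrt{k/2}\ge2\delta n\sqrt k.$$
We always have $v^\top Sv'\le C_1n\sqrt k$. So this pair lies in $\Theta_S$ with probability at least $\delta/C_1$.

The density of the pair with respect to the uniform measure has second moment $(1+16\delta^2)^n$. By Cauchy–Schwarz, the uniform measure of $\Theta_S$ is at least $(\delta/C_1)^2e^{-16\delta^2n}$. This exceeds $e^{-17\delta^2n}$ for large $d$. $\square$

**Lemma 3.9.** *Fix a predictor $g$ and an input $x\in X$, and give the secret of $x$ the distribution $\mu_S$. The probability over $S$ that $g$ is not $H$-exposed at $x$ is at most $e^{-\delta^2nk/64}$.*

*Proof.* Write $A_xg(x)=\beta\hat Y$. Consider the convex body
$$\mathcal K=\{Y_1+Y_2:\ Y_1,Y_2\in\mathbb M,\ \|Y_1\|_F\le\sqrt n,\ \|Y_2\|_*\le36\delta^2n\},$$
which does not depend on $S$. Its support function is $\sigma(T)=\sqrt n\|T\|_F+36\delta^2n\|T\|$. Apply Lemma 2.3 with $s=18\delta^2n$, and then Lemma 3.8. For every $S$ and every nonzero $T\in\mathbb M$,
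$$\Pr_{\mu_S}\big(\langle T,Y(v,v')\rangle\ge\sigma(T)\big)\le e^{17\delta^2n-18\delta^2n}=e^{-H}.$$
If $\mathrm{dist}(\hat Y,\mathcal K)\ge1/\beta$, a separating direction therefore shows that $g$ is exposed for every $S$.

Otherwise, since $1/\beta\le\sqrt n$, we can fix a decomposition that does not depend on $S$:
$$\hat Y=Y_1+Y_2,\qquad\|Y_1\|_F\le2\sqrt n,\qquad\|Y_2\|_*\le36\delta^2n.$$
Suppose that $g$ is not exposed. Taking $u=-S/\|S\|_F$ in Definition 2.5, and using $\|S\|_F=\sqrt{nk}$, we get
$$\langle S,\hat Y\rangle>\delta n\sqrt k-\sqrt{nk}/\beta\ge\tfrac34\delta n\sqrt k.$$
Also, $\langle S,Y_2\rangle\le C_1\sqrt k\cdot36\delta^2n=\frac14\delta n\sqrt k$. Hence $\langle S,Y_1\rangle\ge\frac12\delta n\sqrt k$.

For unconditioned signs, Hoeffding's inequality bounds the probability of this event by $e^{-\delta^2nk/32}$. By Lemma 2.1, conditioning on the norms of the blocks multiplies it by at most $2^{n/k}$. This factor is at most $e^{\delta^2nk/64}$ once $k$ exceeds a constant. $\square$

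*Proof of Theorem 3.6.* For item 1, let $\mathcal G$ be the learner's set of possible outputs. Draw independent matrices $S_x$ for $x\in X$, and give input $x$ the secret distribution $\mu_{S_x}$. By Lemma 3.9, a fixed $g$ is unexposed on at least half of $X$ with probability at most
$$2^{|X|}e^{-\delta^2nk|X|/128}=e^{-\Omega(kd^2)}.$$
Here we used $nk\asymp d$ and $|X|\asymp kd$. As $kd^2\asymp P^*$, a union bound applies when $c$ is small. With probability $1-o(1)$, every $g\in\mathcal G$ is exposed on at least half of $X$.

The law of $S_x$ is invariant under sign changes of rows and columns. So, averaged over the $S_x$, the tuple $\theta$ is uniform. By Lemma 3.7 and Markov's inequality, with probability $1-o(1)$ the matrices satisfy $\Pr_\theta(h_\theta\notin\mathcal N_3)\le e^{-d/2}$.

Fix matrices with both properties, and apply Lemma 2.6 with $p=|X|$ and $\phi=\frac12$. Since $pH\asymp d^2$, item 1 follows.

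For item 2, run the learner of Lemma 2.4 to accuracy $\frac18$. By Fact 3.1 this takes $\tilde O(dR^2)$ examples, and the predictions have norm $\mathrm{poly}(d)$. We interpolate them on $X$.

Every $x\in X$ has $\langle\mathbf 1,x\rangle=\sqrt{2d}$. So for each $x'\in X$ there is a neuron whose preactivation on $X$ is $\langle x',x\rangle-\frac34d$. This equals $d/4$ at $x=x'$ and is at most $-d/4$ elsewhere. The $|X|\times|X|$ matrix of activations thus has diagonal entries at least $d/4$ and other entries at most $e^{-d/4}$, so its inverse has norm at most $1$.

A linear layer with polynomially bounded weights therefore reproduces the predictions on $X$. The network has $2d|X|\le kd^2\le P^*$ weights. Rounding each to $O(\log d)$ bits changes the loss by less than $\frac18$. $\square$

## 4 RELATED WORK

Table 1 compares our bounds with those implied by the earlier work known to us.

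Table 1: Worst-case sample complexity of $\mathcal N$ at constant accuracy, for convex losses that are Lipschitz in the Euclidean norm.

| Learner | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| Unrestricted | $\tilde\Omega(dR^2)$ | $\tilde O(d^2)$ | $\tilde\Theta(dR^2)$ |
| Best proper learner | $\tilde\Omega(dR^2)$ | $\tilde O(d^2)$ | $\tilde\Theta(\min(d^{3/2}R^2,d^2))$ |
| Size between $Cd^2\log d$ and $cd^{5/3}R^{4/3}$ | $\tilde\Omega(dR^2)$ | $\tilde O(d^2)$ | $\tilde\Theta(d^2)$ |

Daniely & Granot (2019) and MC treat $\ell^\infty$-Lipschitz losses. Passing to the Euclidean norm turns their bound into $\tilde O(d^2R^2)$, which also follows from the covers of Bartlett et al. (2017). Daniely & Katzhendler (2022) separate description length from ordinary covering numbers for vector-valued classes.

Shalev-Shwartz et al. (2010) and Feldman (2016) showed that ERM can fail in stochastic convex optimization. The random subset of a code in Lemma 2.6 is adapted from Feldman's construction. Magen & Shamir (2023) and Schliserman & Koren (2024) proved such failures for vector-valued linear predictors, and the ERM part of Theorem 3.5 is a network version of the latter result. Those classes are convex, so a proper learner still attains the optimal rate.

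Improper learners are known to be necessary in multiclass classification (Daniely & Shalev-Shwartz, 2014) and in robust classification (Montasser et al., 2019), for specially constructed classes. Lee et al. (1998) showed that non-convexity worsens the dependence on $\epsilon$ in agnostic regression. Our separation is polynomial in the width, for a standard network class, in the realizable case.

Earlier explanations of overparameterization appeal to computational limits (Livni et al., 2014; Garg et al., 2022) or to the smooth interpolation of noise (Bubeck & Sellke, 2021). Brown et al. (2021) and Feldman et al. (2025) lower bound the information that a model retains about its sample. Theorem 3.6 instead compares the size of the model with that of a perfect predictor, and shows that a polynomial excess can be required.

Our upper bounds use several known ideas. Enumerating the runs of a mistake-driven algorithm goes back to Littlestone & Warmuth (1986) and Ben-David et al. (2009). The telescoping estimator in Lemma A.1 follows Lemma B.2 of MC. The splitting in Lemma A.2 is modeled on the multifilter of Diakonikolas et al. (2020).

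## 5 FUTURE DIRECTIONS

The size threshold in Theorem 3.6 is sharp on the domain $X$, but other domains may require still larger models. We also leave open the optimal dependence of proper learning on $\epsilon$, and whether Theorem 3.5 holds at every depth when $R\ll d^{1/4}$. Finally, it would be interesting to obtain these separations for random reference matrices or for efficiently computable losses.

## A OMITTED PROOFS

### A.1 PRELIMINARY LEMMAS

*Proof of Lemma 2.3.* Since $\cosh a\le e^{a^2/2}$, replacing $v$ and then $v'$ by standard Gaussian vectors can only increase $\mathbb Ee^{\lambda v^\top Tv'}$. Let $\tau_j$ be the singular values of $T$. For $0<\lambda\le1/(2\|T\|)$ we get
$$\mathbb Ee^{\lambda v^\top Tv'}\le\prod_j(1-\lambda^2\tau_j^2)^{-1/2}\le e^{\lambda^2\|T\|_F^2}.$$
Apply Markov's inequality with $\lambda=\min(\sqrt s/\|T\|_F,\ 1/(2\|T\|))$. $\square$

### A.2 LEARNING FROM A MULTICOVER

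Assume the hypotheses of Lemma 2.4, and fix inputs $x_1,\ldots,x_m$.

**Lemma A.1.** *There are a distribution $\pi$ with finite support $\Omega\subset(\mathbb R^d)^m$, and a number $1\le\sigma\lesssim\sqrt{\log m}$, with the following properties. All vectors occurring in $\Omega$ have norm $O(B\sqrt d\,m)$. For every $h\in\mathcal H$, the sequence $y^i=h(x_i)$ has a $\sigma$-estimator $Z\in\Omega$ with*
$$\|\mathbb EZ^i-y^i\|\le m^{-1/2}\ \text{ for all }i,\qquad\mathbb E\ln(1/\pi(Z))\lesssim n\log m.$$

*Proof.* Let $l_0=\lceil\log_2m\rceil$. For $0\le l\le l_0$, take a smallest $\epsilon_l$-multicover, where $\epsilon_l^2=2^{-l-1}$. In each of its sequences, replace every vector of norm above $2B\sqrt d$ by zero.

At any given index, an $\epsilon_l$-estimator produces such a vector with probability at most $\epsilon_l^2/B^2$. So the modified set supports a $2^{-l/2}$-estimator $X_l$ of $y$. Its log-size is at most $2^{l+1}n$.

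Let $\xi_l$ be Bernoulli variables of mean $2^{-l}$, independent of each other and of the estimators. Define
$$Z=X_0+\sum_{l=1}^{l_0}2^l\xi_l(X_l-X_{l-1}).$$
Given the estimators, the mean of $Z$ is $X_{l_0}$. This gives the bound on the bias. For unit $u$ it also gives
$$\mathbb E\langle u,Z^i-y^i\rangle^2\le1+\sum_{l=1}^{l_0}2^l\,\mathbb E\langle u,X_l^i-X_{l-1}^i\rangle^2\le1+6l_0=:\sigma^2.$$

Let $\pi$ be the law of the same expression when the $X_l$ are uniform on the modified sets, the $\xi_l$ are fair bits, and all are independent. Then
$$\ln(1/\pi(Z))\le l_0+2n+\sum_{l=1}^{l_0}3n2^l\xi_l.$$
Taking expectations completes the proof. $\square$

Fix an index $i$. Call a distribution $w$ with support $\Omega$ *tame* if, for every unit $u$, every $\mu$ with $w(\langle u,z^i\rangle>\mu)\le\frac12$, and every integer $j\ge0$,
$$w\big(\langle u,z^i\rangle>\mu+16\sigma(2^j-1)\big)\le\tfrac12\,4^{-j}.\tag{3}$$
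Let $\mu$ be a median, and apply (3) to $(u,\mu)$ and to $(-u,-\mu)$. This gives $w(|\langle u,z^i\rangle-\mu|>s)\lesssim\sigma^2/(s+\sigma)^2$. Integrating shows that the mean is within $O(\sigma)$ of $\mu$. Thus a tame $w$, with mean $\hat y_w=\mathbb E_wz^i$, satisfies
$$w\big(|\langle u,z^i-\hat y_w\rangle|>s\big)\lesssim\sigma^2/s^2\qquad\text{for }\|u\|\le1,\ s>0.\tag{4}$$

For a distribution $\nu$ on $\Omega$, let $\Psi_\nu(w)=\mathbb E_{z\sim\nu}\ln(1/w(z))\ge0$.

**Lemma A.2.** *For every $w$ with support $\Omega$, there is a countable family of tame distributions $w'$, with weights $q(w')$ summing to at most $1$, such that the following holds. Whenever $\nu$ is the law of a $\sigma$-estimator, some member satisfies*
$$\ln(1/q(w'))+8\Psi_\nu(w')\le8\Psi_\nu(w).$$

*Proof.* We grow a binary tree rooted at $w$, whose leaves are the tame nodes. At a node that is not tame, pick $u$ and $\mu$ for which (3) fails, and take the least failing $j$. Then $j\ge1$. Write $Y=\langle u,z^i\rangle$ and $\tau=\frac12 4^{-j}\le\frac18$. Let $a<b$ be the thresholds in (3) for $j-1$ and $j$. At this node,
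$$w(Y>a)\le4\tau,\qquad w(Y>b)>\tau,\qquad(b-a)/2=2^{j+2}\sigma.$$

The first child halves the mass on $\{Y>b\}$ and has edge weight $1-\tau$. The second multiplies the mass on $\{Y\le a\}$ by $\tau$ and has edge weight $\tau$. Both are renormalized. The weight $q$ of a leaf is the product of the edge weights above it.

Let $\nu$ estimate $y$. We use Chebyshev's inequality in two cases.

* If $\langle u,y^i\rangle\le(a+b)/2$, then $\nu(Y>b)\le\tau/8$. Passing to the first child decreases $\Psi_\nu$ by at least $\frac\tau2-\frac\tau8\ge\frac18\ln\frac1{1-\tau}$.
* Otherwise $\nu(Y\le a)\le\tau/8$. Passing to the second child decreases $\Psi_\nu$ by at least $\ln\frac1{5\tau}-\frac\tau8\ln\frac1\tau\ge\frac18\ln\frac1\tau$.

Follow these children from the root. Since $16\sigma(2^j-1)$ is at most the diameter of $\Omega$, the numbers $\tau$ are bounded away from zero. As $\Psi_\nu\ge0$, the path reaches a leaf. Summing the decreases along it proves the lemma. $\square$

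*Proof of Lemma 2.4.* We may assume $n\le m$. Put $\eta=\sqrt{n/m}$. Define $\varphi(s)=1+s$ for $s\ge0$ and $\varphi(s)=e^s$ for $s<0$.

We first give an online algorithm that knows $x_1,\ldots,x_m$ and receives the losses one at a time. It keeps a collection of pairs $(w,\alpha)$, initially $\{(\pi,1)\}$. In round $i$ it does the following.

1. It replaces each $(w,\alpha)$ by all the pairs $(w',\alpha q(w'))$ from Lemma A.2.
2. It draws a pair with probability proportional to $\alpha$, and predicts $\hat y_i=\hat y_w$.
3. It receives $\ell_i$. For each pair, let $g$ be a subgradient of $\ell_i$ at $\hat y_w$, and let $\zeta(z)=\langle g,\hat y_w-z^i\rangle$. The algorithm multiplies $\alpha$ by $e^{-8\eta\bar\ell_i(\hat y_w)}$, multiplies $w(z)$ by $\varphi(\eta\zeta(z))$, and renormalizes $w$.

Fix $h\in\mathcal H$, and let $\nu$ be the law of its estimator from Lemma A.1. We bound the change of $\Psi_\nu$ in step 3, which is $\ln\mathbb E_w\varphi(\eta\zeta)-\mathbb E_\nu\ln\varphi(\eta\zeta)$.

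We have $\mathbb E_w\zeta=0$ and $\varphi(s)-1-s\le\int_0^{|s|}\min(a,1)\,da$. By (4),
$$\mathbb E_w\varphi(\eta\zeta)-1\lesssim\int_0^\infty\min(a,1)\min\Big(1,\frac{\eta^2\sigma^2}{a^2}\Big)da\lesssim\eta^2\sigma^2\ln\frac e\eta\lesssim\eta^2\log^2m.$$

Next, convexity gives
$$\zeta(z)\ge\bar\ell_i(\hat y_w)-\ell_i(y^i)+\langle g,y^i-z^i\rangle.$$
The function $\ln\varphi$ is increasing, and $\ln\varphi(s)\ge s-\frac12\max(s,0)^2$. Since $\bar\ell_i(\hat y_w)-\ell_i(y^i)\le1$, it follows that
$$\mathbb E_\nu\ln\varphi(\eta\zeta)\ge\eta\big(\bar\ell_i(\hat y_w)-\ell_i(y^i)-m^{-1/2}\big)-\eta^2(1+\sigma^2).$$

Track one pair through the rounds, choosing its descendant in step 1 by Lemma A.2. Its potential $\ln(1/\alpha)+8\Psi_\nu(w)$ starts at $O(n\log m)$ and does not increase in step 1. In step 3 it increases by at most $8\eta\ell_i(y^i)+O(\eta^2\log^2m)$, where we used $m^{-1/2}\le\eta$. Hence the final sum $A$ of the weights $\alpha$ satisfies
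$$\ln(1/A)\le8\eta\sum_i\ell_i(y^i)+O(n\log^2m).$$

On the other hand, step 1 never increases the sum of the weights. By Hoeffding's lemma, step 3 multiplies it by at most $\exp(-8\eta\,\mathbb E\bar\ell_i(\hat y_i)+8\eta^2)$. Comparing the two bounds,
$$\sum_i\mathbb E\,\bar\ell_i(\hat y_i)\le\sum_i\ell_i(h(x_i))+O(\sqrt{nm}\log^2m).\tag{5}$$

The batch learner draws a uniform $i\in[m]$ and a random seed for step 2. To predict at $x$, it replaces $x_i$ by $x$ in its sample, runs the online algorithm on the resulting inputs with the losses $\ell_1,\ldots,\ell_{i-1}$, and returns $\hat y_i$. With the test example in position $i$, the sequence is still i.i.d. The learner's expected truncated loss is therefore the expectation of the left side of (5), divided by $m$. This gives the claimed error. The predictions are convex combinations of vectors occurring in $\Omega$, which gives the norm bound. $\square$

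### A.3 THE BENCHMARKS

*Proof of Corollary 3.2.* Item 1 follows from Fact 3.1 and Lemma 2.4.

For item 2, the map $W\mapsto h_W(x)$ is $G$-Lipschitz on $\mathcal W$. So a subset of $\mathcal N$ of log-size $O(d^2\log(d/\epsilon))$ approximates every member to within $\epsilon/8$ on all inputs. Hoeffding's inequality gives uniform convergence of $\bar L_{\mathcal D}$ over $\mathcal N$. This proves the claim for any ERM, and for the learner that minimizes over the subset.

For item 3, let $\Xi$ be a uniform $\lceil cR^2\rceil\times\lfloor cd\rfloor$ sign matrix. Take $W_2=I$ and $W_1=2\Xi/\sqrt d$, padded with zeros. For a small constant $c$, Lemma 2.1 shows that this network belongs to $\mathcal N_2$ with probability $1-o(1)$.

An example picks a uniform entry $(j,b)$, and has $x=\sqrt d\,e_b$ and $\ell(y)=|y_j-\rho(2\Xi_{jb})|$. Since $\rho(2)-\rho(-2)=2$, the expected truncated loss on an unseen entry is at least $\frac12$. If $m$ is at most a quarter of the number of entries, some realizable choice of $\Xi$ therefore gives expected error at least $\frac38-o(1)$. $\square$
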